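# Finite size bounds on sample to sample fluctuations in the random energy model and in log-concave spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading finite size corrections of the random energy model correspond to fluctuations of Parisi's blocks with a negative variance. We show that this sign reflects an extremal property of Parisi's statistics. We consider finite systems whose energies have a log-concave joint law, invariant under a group which acts transitively on the configurations. Examples are the random energy model and the Sherrington–Kirkpatrick and Edwards–Anderson models with centred Gaussian couplings in zero field. For such systems, at every size and temperature, sample to sample fluctuations carry at most a fraction $(n-1)/(n+1)$ of the variance of any invariant observable of $n$ replicas. In particular, Guerra's parameter never exceeds $1/3$. We bound every eigenvalue of this ratio of variances, and the frozen random energy model attains all the bounds in the large size limit. The deficit in Guerra's sum rule equals, within numerical factors, minus the variance of the block size. For any invariant division of the configurations into valleys, it bounds linearly the distance of all the overlap functions to Parisi's predictions.

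## 1 Introduction

When replica symmetry is broken, the overlaps between copies of a system fluctuate for two reasons. They vary thermally within a sample, and their thermal averages vary from sample to sample. Parisi's theory fixes the proportion between the two effects [1]. If $P_k$ is the probability that $k$ copies of a sample lie in the same valley, it predicts that the disorder averages satisfy
$$2\langle P_3\rangle=\langle P_2\rangle+\langle P_2\rangle^2,\qquad 3\langle P_2^2\rangle=\langle P_2\rangle+2\langle P_2\rangle^2 .\tag{1}$$
The second relation says that the choice of the sample accounts for one third of the variance of the overlap. Sum rules of this kind were derived by Guerra [2] and extended by Ghirlanda and Guerra [3]. The fraction itself, Guerra's parameter $G$, has been measured in simulations [4, 5]. Ritort and Sales [6] argued that, for continuous couplings, it tends to $1/3$ at zero temperature even in a finite system.

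At finite size, (1) no longer holds. Derrida and Mottishaw [7] computed the corrections in the frozen phase of the random energy model (REM). Their result gives
$$2\langle P_3\rangle-\langle P_2\rangle-\langle P_2\rangle^2\simeq-\frac{2}{N\beta^2J^2}.\tag{2}$$
In the replica language, the left hand side is the variance of the size of a block. They later found a negative variance in a generalized random energy model (GREM) too, and asked how general such corrections are [8] (see also [9]).

In the present paper we ask a question suggested by this sign: *can a finite system be less self-averaging than Parisi's theory predicts?* We show that it cannot, provided that the disorder is log-concave and that all configurations are equivalent under a symmetry of its law. No expansion or large size limit is involved. The result applies, for example, to any function of the site overlap in the zero field Gaussian Edwards–Anderson model on any finite graph. We also show that a system which nearly reaches the bound nearly satisfies the corresponding Ghirlanda–Guerra identities.

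Our starting point is known: conditioning on replicas preserves the log-concavity of the disorder. Aronow and Lopatto [10] used this with one replica. Aronow, Lopatto, Marinari and Parisi [11] used it with one and two replicas, to prove the concavity of the free energy in the bond variances and local Ghirlanda–Guerra identities. Related variance bounds appear in [12, 13]. The sign of (2) is a short consequence of the same idea.

The closest result we know of is Lemma 1.8 of [14], which gives $G\le1/2$ for gauge invariant observables of two replicas with Gaussian disorder. We obtain the optimal constant $1/3$, its analogue for any number of replicas and for every eigenvalue, and the consequences of near equality.

Section 2 defines the models and gives the basic inequality. Section 3 contains the bounds on the sample to sample fluctuations. In section 4 we relate them to the negative variance and show that this variance controls the other finite size corrections. Section 5 shows that the bounds are optimal. The appendix treats the second negative variance found in [7], that of the number of blocks.

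## 2 The random energy model and other log-concave models

In this section we recall the weighted overlaps of the REM, define the class of models we consider, and derive the one consequence of log-concavity that sections 3 and 4 require.

### 2.1 The weighted overlaps

A sample is a choice of energies $E(\mathcal C)$ for a finite set of configurations $\mathcal C$. We fix $0<\beta<\infty$ and write
$$X(\mathcal C)=-\beta E(\mathcal C),\qquad Z=\sum_{\mathcal C}e^{X(\mathcal C)} .$$
Given the sample, the replicas $\mathcal C_1,\mathcal C_2,\dots$ are independent, with probabilities $e^{X(\mathcal C)}/Z$. We denote the average over the replicas by $\omega$ and the average over the samples by $\langle\cdot\rangle$.

As in [7], we allow samples to be weighted by a power of $Z$. **Throughout, $0\le m<1$ and $\langle Z^m\rangle<\infty$.** We set
$$\mathbb E A=\frac{\langle Z^m\,\omega(A)\rangle}{\langle Z^m\rangle}.\tag{3}$$
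Variances, covariances and norms refer to this joint law of the sample and the replicas. The usual quenched average is $m=0$. We write $\mathbb E_n$ and $\mathrm{Var}_n$ for the expectation and variance conditioned on $\mathcal C_1,\dots,\mathcal C_n$, but not on the sample.

In the REM there are $2^N$ independent centred Gaussian energies of variance $NJ^2/2$. Grouping together the replicas which occupy the same configuration gives a partition $\Pi_n$ of $\{1,\dots,n\}$ into blocks. Let $\mu=2\sqrt{\log2}/(\beta J)$. If $m<\mu<1$, then as $N\to\infty$ the probability of a given partition with block sizes $k_1,\dots,k_p$ converges to Parisi's value [7]:
$$\mathbb E P_{k_1,\dots,k_p}\longrightarrow\frac{\Gamma(1-m)}{\Gamma(n-m)}\prod_{j=1}^{p-1}(j\mu-m)\prod_{i=1}^p\frac{\Gamma(k_i-\mu)}{\Gamma(1-\mu)} .\tag{4}$$
We call this law $\mathsf P_{\mu,m}$. It can be generated one replica at a time [15]. When $\Pi_n$ has $r$ blocks, replica $n+1$
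$$\text{joins block }B\text{ with probability }\frac{|B|-\mu}{n-m},\qquad\text{starts a new block with probability }\frac{r\mu-m}{n-m}.\tag{5}$$
This rule defines $\mathsf P_{\mu,m}$ for all $m\le\mu\le1$.

### 2.2 The two hypotheses

We keep only two features of the REM.

**(L) Log-concavity.** The energies are affine functions of a finite dimensional random vector with a log-concave density.

**(H) Homogeneity.** The joint law of the energies is invariant under a group of permutations which acts transitively on the configurations.

A function of the replicas or of the sample is called *invariant* if it is unchanged when an element of this group acts on all its arguments.

Both hypotheses hold for the following models.

- The REM with any log-concave density of energies.
- The GREM and the directed polymer on a tree, with a fixed branching number at each level, and independent bond energies whose density is log-concave and depends only on the level.
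- Every Ising model $E(\sigma)=-\sum_AJ_A\prod_{i\in A}\sigma_i$ whose couplings are independent, with even log-concave densities. The group consists of the gauge transformations $\sigma_i\to\pm\sigma_i$, so every function of the site or link overlaps is invariant.

The last class includes the Sherrington–Kirkpatrick, $p$-spin and Edwards–Anderson models with centred Gaussian couplings, in zero field or in a centred Gaussian random field.

### 2.3 An inequality for two additional replicas

For $n\ge1$ and functions $g,h$ of one configuration, which may also depend on $\mathcal C_1,\dots,\mathcal C_n$, define
$$Q_n(g,h)=\mathbb E_n\omega(gh)-(n+1-m)\,\mathbb E_n[\omega(g)\omega(h)]+(n-m)\,\mathbb E_n\omega(g)\;\mathbb E_n\omega(h).\tag{6}$$
We write $Q_n(g)=Q_n(g,g)$. Note that $Q_n(g,1)=0$. Under (L) one has
$$0\le Q_n(g)\le \mathrm{Var}_n\,g(\mathcal C_{n+1}).\tag{7}$$

*Derivation of (7).* The upper bound follows from
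$$Q_n(g)=\mathrm{Var}_n\,g(\mathcal C_{n+1})-(n+1-m)\,\mathrm{Var}_n\,\omega(g).$$
For the lower bound, fix $\mathcal C_1,\dots,\mathcal C_n$ and let
$$F(t)=\Big\langle e^{X(\mathcal C_1)+\dots+X(\mathcal C_n)}\Big(\sum_{\mathcal C}e^{X(\mathcal C)+tg(\mathcal C)}\Big)^{m-n}\Big\rangle .\tag{8}$$
The logarithm of a sum of exponentials is convex and $m-n<0$. The quantity being averaged is therefore jointly log-concave in $(X,t)$. Prékopa's theorem [16] states that integrating a log-concave function over some of its variables leaves a log-concave function. By (L), $F$ is log-concave.

Now $F(t)/F(0)=\mathbb E_n[\omega(e^{tg})^{m-n}]$. Since $g$ is bounded we can differentiate under the expectation, which gives
$$(\log F)''(0)=-(n-m)\,Q_n(g).\tag{9}$$
Hence $Q_n(g)\ge0$. ∎

## 3 The sample to sample fluctuations

### 3.1 The bounds

For a non-constant observable $\Phi(\mathcal C_1,\dots,\mathcal C_n)$, the fraction of its variance which is due to the sample is
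$$G(\Phi)=\frac{\mathrm{Var}\,\omega(\Phi)}{\mathrm{Var}\,\Phi}.\tag{10}$$
Guerra's parameter is the case $m=0$, with $\Phi$ the squared overlap of two replicas.

Let $\mathcal H_n$ be the space of invariant functions of $n$ replicas which are symmetric in the replicas and have mean zero. Let $d_n$ be its dimension. By (H), $d_1=0$. For the REM with $2^N\ge n$, the number $d_n+1$ counts the partitions of the integer $n$.

We denote by $G_1\ge\dots\ge G_{d_n}$ the eigenvalues of the quadratic form $\mathrm{Var}\,\omega(\Phi)$ relative to $\mathrm{Var}\,\Phi$ on $\mathcal H_n$. For $2\le k\le n$ we set
$$R_{n,k}=\frac{n(n-1)\cdots(n-k+1)}{(n-m)(n+1-m)\cdots(n+k-1-m)} .\tag{11}$$

**Theorem 1.** *Assume (L) and (H). Every non-constant invariant observable of $n\ge2$ replicas satisfies*
$$G(\Phi)\le\frac{n(n-1)}{(n-m)(n+1-m)} .\tag{12}$$
*More generally, for $2\le k\le n$,*
$$G_i\le R_{n,k}\qquad\text{when } d_{k-1}<i\le d_k .\tag{13}$$
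*For the REM with $m<\mu<1$, all the inequalities (13) become equalities in the limit $N\to\infty$.*

At $m=0$ the right hand side of (12) is $(n-1)/(n+1)$, which is $1/3$ for two replicas. For instance, let $Y$ be the thermal probability that the overlap of two replicas belongs to some given set. Then at every size and temperature
$$\langle Y^2\rangle\le\frac{\langle Y\rangle+2\langle Y\rangle^2}{3}.\tag{14}$$

We derive (12) and (13) in the next two subsections. The last assertion of the theorem is proved in section 5.1.

### 3.2 A monotonicity formula

It is convenient to reverse the question, and to ask how much $j$ replicas reveal about a property of the sample. Let $U$ be a square integrable function of the sample, and put
$$V_j=\mathrm{Var}\,(\mathbb E_jU),\qquad\lambda_j=j(j-1-m).$$
The $V_j$ are non-decreasing and bounded by $\mathrm{Var}\,U$. The following result requires no symmetry.

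**Proposition 2.** *Assume (L). If $j\ge2$ and $V_j>0$, then*
$$\lambda_{j+1}\Big(1-\frac{V_j}{V_{j+1}}\Big)\ \ge\ \lambda_j\Big(1-\frac{V_{j-1}}{V_j}\Big).\tag{15}$$
*Consequently, if $V_{k-1}=0$ for some $k\ge2$, then for all $n\ge k$*
$$V_n\le R_{n,k}\,\mathrm{Var}\,U.\tag{16}$$

*Derivation of (15).* For a symmetric function $\varphi$ of $j$ replicas, let $D_j\varphi=\mathbb E_{j-1}\varphi$. The replicas are exchangeable, so the adjoint $D_{j+1}^*$ averages over the $j+1$ ways of omitting one replica:
$$D_{j+1}^*\varphi=\frac1{j+1}\sum_{l=1}^{j+1}\varphi(\mathcal C_1,\dots,\widehat{\mathcal C_l},\dots,\mathcal C_{j+1}).$$
Put $g=\varphi(\mathcal C_1,\dots,\mathcal C_{j-1},\cdot)$. Expanding the square gives
$$\|D^*_{j+1}\varphi\|^2=\frac{1}{j+1}\|\varphi\|^2+\frac{j}{j+1}\,\mathbb E[\omega(g)^2].$$
Averaging (6) with $n=j-1$ gives
$$(j-m)\,\mathbb E[\omega(g)^2]=\|\varphi\|^2+(j-1-m)\|D_j\varphi\|^2-\mathbb EQ_{j-1}(g).$$
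Since $\lambda_{j+1}-\lambda_j=2j-m$, these two relations combine into
$$\|D_{j+1}^*\varphi\|^2=\|\varphi\|^2-\frac{\lambda_j}{\lambda_{j+1}}\Big(\|\varphi\|^2-\|D_j\varphi\|^2\Big)-\frac{j}{\lambda_{j+1}}\,\mathbb EQ_{j-1}(g).\tag{17}$$

We may assume that $\mathbb EU=0$. The functions $U_j=\mathbb E_jU$ are symmetric and satisfy $D_jU_j=U_{j-1}$. Therefore $V_j=\mathbb E[U_{j+1}\,D_{j+1}^*U_j]$. By the Cauchy–Schwarz inequality, (17) and (7),
$$V_j^2\le V_{j+1}\,\|D^*_{j+1}U_j\|^2\le V_{j+1}\Big[V_j-\frac{\lambda_j}{\lambda_{j+1}}(V_j-V_{j-1})\Big].$$
Dividing by $V_jV_{j+1}$ gives (15). ∎

*Derivation of (16).* We may assume that $V_n>0$. Let $k'$ be the first index with $V_{k'}>0$, so that $k\le k'\le n$. At $j=k'$ the right hand side of (15) equals $\lambda_{k'}\ge\lambda_k$. Iterating (15), we get for all $j>n$
$$\frac{V_{j-1}}{V_j}\le1-\frac{\lambda_k}{\lambda_j}=\frac{(j-k)(j+k-1-m)}{j\,(j-1-m)} .$$
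The product over $n<j\le L$ telescopes to $R_{n,k}/R_{L,k}$. Since $V_L\le\mathrm{Var}\,U$ and $R_{L,k}\to1$ as $L\to\infty$, (16) follows. ∎

### 3.3 Derivation of the bounds (12) and (13)

Let $\mathcal U$ be the Hilbert space of square integrable invariant functions of the sample with mean zero. The thermal average is a linear map $\omega:\mathcal H_n\to\mathcal U$, and the $G_i$ are its squared singular values. For $\Phi\in\mathcal H_n$ and $U\in\mathcal U$,
$$\mathbb E[U\omega(\Phi)]=\mathbb E[U\Phi]=\mathbb E[(\mathbb E_nU)\,\Phi].$$
By (H), $\mathbb E_jU$ belongs to $\mathcal H_j$ for every $j$. The adjoint of $\omega$ is thus $U\mapsto\mathbb E_nU$.

The condition $\mathbb E_{k-1}U=0$ defines a subspace of $\mathcal U$ of codimension at most $d_{k-1}$. On this subspace, (16) bounds the squared norm of the adjoint by $R_{n,k}$. An operator and its adjoint have the same non-zero singular values, so the min-max principle gives $G_i\le R_{n,k}$ for all $i>d_{k-1}$. This proves (13).

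Taking $k=2$ and using $d_1=0$ gives (12) for symmetric $\Phi$. Symmetrizing a general $\Phi$ over the replicas preserves $\omega(\Phi)$ and does not increase $\mathrm{Var}\,\Phi$. So (12) holds in general. ∎

### 3.4 Some remarks

*Remark 1.* The comparison in (17), between adding and removing a replica, is borrowed from the study of random walks on high dimensional expanders by Kaufman and Oppenheim [17] and Alev and Lau [18]. Here (7) plays the part of their local spectral condition. The Cauchy–Schwarz step which follows it is the classical argument showing that a hyponormal operator is paranormal.

*Remark 2.* Proposition 2 still gives information when (H) fails, as it does in a uniform magnetic field. Assume only (L), and take $m=0$. Let $\Phi$ be an observable of two replicas such that $U=\omega(\Phi)$ is not constant. Let $\eta=V_1/\mathrm{Var}\,U$ be the fraction of the variance of $U$ revealed by a single replica. Then
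$$G(\Phi)\le\tfrac13+2\eta .$$
Indeed, $\mathrm{Var}\,U=\mathrm{Cov}(\mathbb E_2U,\Phi)$ gives $G(\Phi)\le y$, where $y=V_2/\mathrm{Var}\,U>0$. With $x=V_1/V_2=\eta/y$, iterating (15) gives
$$y\le\prod_{j\ge3}\Big(1-\frac{2(1-x)}{j(j-1)}\Big)\le\frac{1+2x}3 .$$
The second inequality holds because the product is convex in $x\in[0,1]$, with values $1/3$ and $1$ at the endpoints. If $y>1/3$, then $x\le3\eta$, and the claim follows.

## 4 The negative variance and the replica approach

In this section we assume (L) and (H). We show that the gap in the bound (12) for two replicas is, up to numerical factors, the negative variance of [7].

### 4.1 The variance of the size of a block

Let $f$ be a symmetric invariant function of two configurations. Write $f_{il}=f(\mathcal C_i,\mathcal C_l)$, $f_i=f(\mathcal C_i,\cdot)$ and $\bar f=\mathbb Ef_{12}$. Set
$$a=\mathrm{Var}\,f_{12},\qquad b=\mathrm{Cov}(f_{12},f_{13}),\qquad c=\mathrm{Cov}(f_{12},f_{34})=\mathrm{Var}\,\omega(f_{12}).$$
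The deficits in the two sum rules (1), generalized to any $f$ and $m$, are
$$\delta=a-(2-m)\,b,\qquad\varepsilon=a-\tfrac12(2-m)(3-m)\,c .\tag{18}$$
At $m=0$ one has $\varepsilon=(1-3G)\,a$. By (H), $\mathbb E_1f_{12}=\bar f$. Hence (6) and (7) give
$$\delta=\mathbb EQ_1(f_1)\ge0 .$$

Suppose now that the configurations are divided into *valleys* which are permuted by the group. Let $f=1$ for two configurations in the same valley, and $f=0$ otherwise. In the REM a valley is a single configuration. In the GREM it can be a subtree rooted at any given level.

If $m$ were a positive integer, (3) would describe the $m$ replicas of $\langle Z^m\rangle$. The block containing the first replica would have size $1+\sum_{l=2}^mf_{1l}$, with mean and variance
$$\bar\mu=1-(1-m)\bar f,\qquad v=(m-1)\,[\,a+(m-2)b\,]=-(1-m)\,\delta .\tag{19}$$
We take (19) as the definition of $\bar\mu$ and $v$ for $0\le m<1$. At $m=0$, $v$ is the left hand side of (2). Since $\delta\ge0$, **the variance of the block size is non-positive at every size and temperature.**

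### 4.2 How the variance controls the other corrections

For a general $f$ and $i\le n$, define
$$K_n^i=(1-m)\bar f+\sum_{l\le n,\ l\ne i}f_{il}-(n-m)\,\mathbb E_nf_{i,n+1}.\tag{20}$$
At $m=0$, the Ghirlanda–Guerra identities for $f$ assert that $\mathbb E[K_n^1\Phi]$ vanishes in the large size limit, for bounded functions $\Phi$ of the overlaps of $n$ replicas.

**Theorem 3.** *Assume (L) and (H). For every symmetric invariant $f$,*
$$\delta/2\le\varepsilon\le3\delta,\tag{21}$$
$$\mathbb E\,(K_n^i)^2\le(n-1)\,\delta.\tag{22}$$
*Suppose in addition that $f$ is the indicator of lying in the same valley. Let $\Pi_n$ be the partition of $n$ replicas according to their valleys. Then for every set $A$ of partitions*
$$\big|\Pr(\Pi_n\in A)-\mathsf P_{\bar\mu,m}(A)\big|\le n^3\,\delta\le2n^3\,\varepsilon .\tag{23}$$

So if the variance of $P_2$ is close to the largest value allowed by its mean, then every $\mathbb EP_{k_1,\dots,k_p}$ is close to Parisi's expression (4), evaluated at $\bar\mu$. The linear dependence on $\delta$ cannot be improved, because $\mathbb EP_3$ lies below Parisi's value by exactly $\delta/(2-m)$.

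*Derivation of (22).* Adding a constant to $f$ changes neither $K_n^i$ nor $Q_n$, so we take $\bar f=0$. Let $h$ be any function of one configuration, possibly depending on the first $n$ replicas. Comparing (20) with (6) gives
$$\mathbb E_n\big[(K_{n+1}^i-K_n^i)\,h(\mathcal C_{n+1})\big]=Q_n(f_i,h).\tag{24}$$
By exchangeability it is enough to treat $i=1$, and we write $K_n=K_n^1$. By (H), $K_1=0$.

Choosing $h=1$ in (24) shows that $K_n$ is a martingale. Next choose for $h$ the increment $K_{n+1}-K_n$, regarded as a function of $\mathcal C_{n+1}$. The two inequalities of (7) give
$$\mathbb E_nh^2=Q_n(f_1,h)\le\sqrt{Q_n(f_1)\,Q_n(h)}\le\sqrt{Q_n(f_1)\,\mathbb E_nh^2}.$$
Therefore
$$\mathbb EK_{n+1}^2\le\mathbb EK_n^2+\mathbb EQ_n(f_1).$$

For $2\le l\le n$, exchangeability, the martingale property and (24) give
$$\mathbb E[K_nf_{1l}]=\mathbb E[K_2f_{12}]=\delta .$$
Multiplying (20) by $K_n$, and taking $h=f_1$ in (24), we obtain
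$$\mathbb EK_n^2=(n-1)\delta-(n-m)\,\mathbb E[K_nf_{1,n+1}],\qquad\mathbb EQ_n(f_1)=\delta-\mathbb E[K_nf_{1,n+1}].$$
If $\mathbb EK_n^2\le(n-1)\delta$, the first equation gives $\mathbb E[K_nf_{1,n+1}]\ge0$. The second then gives $\mathbb EQ_n(f_1)\le\delta$, and so $\mathbb EK_{n+1}^2\le n\delta$. This proves (22) by induction. ∎

The same induction, together with the Cauchy–Schwarz inequality, shows that
$$\mathbb E\,|Q_n(f_i,f_l)|\le\delta\qquad(i,l\le n).\tag{25}$$

*Derivation of (21).* We keep $\bar f=0$. Apply (12) with $n=3$ to $\Phi=(f_{12}+f_{13}+f_{23})/3$, whose variance is $(a+2b)/3$. Using $b=(a-\delta)/(2-m)$, we get
$$c\le\frac{6}{(3-m)(4-m)}\cdot\frac{(4-m)a-2\delta}{3(2-m)} .$$
This is equivalent to $\varepsilon\ge2\delta/(4-m)$, which implies the lower bound.

For the upper bound, we compute $\mathbb E[K_3^1f_{23}]$ in two ways. From (20),
$$\mathbb E[K_3^1f_{23}]=2b-(3-m)c=\frac{2(\varepsilon-\delta)}{2-m}.$$
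From (24) and $\mathbb E_2f_{23}=(f_{12}-K_2^2)/(2-m)$,
$$\mathbb E[K_3^1f_{23}]=\frac{\delta-\mathbb E[K_2^1K_2^2]}{2-m}+\mathbb EQ_2(f_1,f_2)\le\frac{2\delta}{2-m}+\delta .$$
Here the superscripts on $K$ are replica labels, and the inequality uses (22) and (25). Hence $\varepsilon\le(3-m/2)\,\delta\le3\delta$. ∎

*Derivation of (23).* Now $f$ is the indicator itself, so $m\le\bar\mu\le1$. If $i$ belongs to the block $B$ of $\Pi_n$, then (20) reads
$$\mathbb E_nf_{i,n+1}=\frac{|B|-\bar\mu-K_n^i}{n-m}.$$
Thus $K_n^i$ measures the error in the rule (5).

Let $\Phi$ be a function of $\Pi_{n+1}$ with $|\Phi|\le1$. It can be written as
$$\Phi=\Phi_0+\sum_{i=1}^n\Phi_i\,f_{i,n+1},\qquad|\Phi_i|\le2,\tag{26}$$
with coefficients depending only on $\Pi_n$. Here $\Phi_0$ is the value of $\Phi$ when replica $n+1$ starts a new block. If $i$ is the smallest element of its block, $\Phi_0+\Phi_i$ is the value when replica $n+1$ joins that block. The other $\Phi_i$ are zero.

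Let $T\Phi$ be the average of $\Phi$ over one step of (5) with parameter $\bar\mu$. It is a function of $\Pi_n$ with $|T\Phi|\le1$, and
$$\mathbb E_n\Phi=T\Phi-\frac1{n-m}\sum_{i=1}^n\Phi_iK_n^i .\tag{27}$$

Let $e_n$ be the maximum of $|\mathbb E[K_n^i\Psi]|$ over functions $\Psi$ of $\Pi_n$ with $|\Psi|\le1$. It does not depend on $i$, and $e_1=0$. A direct use of (22) would only bound $e_n$ by a multiple of $\sqrt\delta$. To do better, combine (24), (26) and (27):
$$\mathbb E[K_{n+1}^1\Phi]=\mathbb E[K_n^1\,T\Phi]-\frac1{n-m}\sum_{i=1}^n\mathbb E[\Phi_iK_n^1K_n^i]+\sum_{i=1}^n\mathbb E[\Phi_i\,Q_n(f_1,f_i)].$$
By (22) and (25),
$$e_{n+1}\le e_n+\frac{2n(n-1)}{n-m}\,\delta+2n\delta\le e_n+4n\delta .$$
Hence $e_n\le2n(n-1)\delta$. Going back to (27),
$$|\mathbb E\Phi-\mathbb E\,T\Phi|\le\frac{2n\,e_n}{n-m}\le4n^2\delta .$$

We now remove the replicas one at a time. For any function of $\Pi_n$ bounded by $1$, the true average differs from the average under $\mathsf P_{\bar\mu,m}$ by at most
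$$4\delta\sum_{j<n}j^2\le\tfrac43n^3\delta .$$
Applying this to $2\cdot\mathbf 1_A-1$, and using (21), gives (23). ∎

*Remark 3.* Take $m=0$ and a sequence of models satisfying (L) and (H). Let $q$ be an invariant, positive semidefinite overlap with $|q|\le1$, such as the squared site overlap. Suppose that Guerra's sum rule holds in the limit for every power of $q$, meaning that $\varepsilon\to0$ for $f=q,q^2,\dots$. By (21) and (22), every limit of the array of overlaps then satisfies all the Ghirlanda–Guerra identities. By Panchenko's theorem [19], such an array is ultrametric: $q_{12}\ge\min(q_{13},q_{23})$ almost surely.

### 4.3 Gaussian disorder

Suppose further that $E=E'+g$, where $g$ is a centred Gaussian field independent of $E'$. Assume that its covariance is $s^2f$, with $f$ invariant and $f(\mathcal C,\mathcal C)=1$. Then $v=-(1-m)\delta$ satisfies
$$-\frac1{\beta^2s^2}\le v\le0 .\tag{28}$$

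*Derivation of (28).* Take $n=1$ in (8), with $f_1$ as the perturbation. Shifting $X$ by $tf_1$ amounts to an exponential reweighting of the Gaussian field. This gives
$$e^{t}F(t)=e^{-t^2/(2\beta^2s^2)}\,\Big\langle e^{X(\mathcal C_1)}Z^{m-1}\,e^{-t\,g(\mathcal C_1)/(\beta s^2)}\Big\rangle .$$
The last average is log-convex in $t$, so $(\log F)''(0)\ge-1/(\beta^2s^2)$. By (9) and (H), $(\log F)''(0)=v$. ∎

For the REM, $s^2=NJ^2/2$. The asymptotic value (2) is therefore an exact lower bound on $v$, for every $N$ and $\beta$. By (23), every overlap function of $n$ replicas lies within
$$\frac{2n^3}{(1-m)N\beta^2J^2}$$
of Parisi's expression evaluated at $\bar\mu$. This holds at all temperatures, including the critical one. In particular, the corrections of order $(\log N)/N$ found in [7] are entirely absorbed by replacing $\mu$ with $\bar\mu$. The same bounds apply at each level of a Gaussian GREM with fixed branching numbers, with $s^2$ the variance of a bond at that level.

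## 5 Why the bounds cannot be improved

### 5.1 The large $N$ limit of the REM

We now prove the last assertion of Theorem 1. The limiting spectrum corresponds to the one found by Petrov [20] for Markov chains on partitions with the law (5). We give a direct derivation.

For $2^N\ge j$, identify $\mathcal H_j$ with the functions of the block sizes of $\Pi_j$, modulo constants, with the covariance as scalar product. Since $m<\mu<1$, all the limits (4) are positive. The scalar products therefore have positive definite limits. The operators $D_j$ converge too, and so does the form $\mathrm{Var}\,\omega(\Phi)$, which is the covariance of $\Phi$ evaluated on two disjoint sets of replicas. It suffices to find the eigenvalues for these limits.

By (25), (26) and (28), the last term of (17) is $O(1/N)$. So in the limit, for $j\ge2$,
$$D_{j+1}D_{j+1}^*=1-\frac{\lambda_j}{\lambda_{j+1}}\,(1-D_j^*D_j)\qquad\text{on }\mathcal H_j .\tag{29}$$
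The right hand side is positive definite. Hence each $D_j^*$ is injective, and the kernel of $D_k$ in $\mathcal H_k$ has dimension $d_k-d_{k-1}$.

Take $\varphi_k$ in this kernel and define $\varphi_{j+1}=D_{j+1}^*\varphi_j$ for $j\ge k$. Induction on (29) gives
$$D_{j+1}\varphi_{j+1}=\Big(1-\frac{\lambda_k}{\lambda_{j+1}}\Big)\varphi_j .$$
Thus $\varphi_n$ is an eigenvector of $D_{n+1}\cdots D_LD_L^*\cdots D_{n+1}^*$, with eigenvalue $R_{n,k}/R_{L,k}$.

The quadratic form of this operator is the variance of the average of $\Phi$ over all sets of $n$ replicas chosen among $L$. As $L\to\infty$, the proportion of pairs of such sets which intersect tends to zero. The form therefore converges to $\mathrm{Var}\,\omega(\Phi)$.

We have found the eigenvalue $R_{n,k}$ with multiplicity $d_k-d_{k-1}$, for $k=2,\dots,n$. These values decrease strictly with $k$, and the multiplicities add up to $d_n$. This completes the proof of Theorem 1. ∎

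### 5.2 The Edwards–Anderson model at finite size

The constant $1/3$ is also optimal within a single finite model. Take $m=0$, zero field, and standard Gaussian couplings on any simple graph with $B\ge1$ bonds. Let $f$ be the link overlap, so that $s^2=B$. Then (12), (21) and (28) give
$$\frac13-\frac1{\beta^2B\,\mathrm{Var}f_{12}}\ \le\ G(f)\ \le\ \frac13 .\tag{30}$$

Gaussian integration by parts shows that $\beta B\,\mathbb E(1-f_{12})$ is minus the mean energy. It therefore has a positive limit as $\beta\to\infty$. Since $1-f_{12}$ is either $0$ or at least $2/B$,
$$\mathrm{Var}f_{12}\ge\frac2B\,\mathbb E(1-f_{12})-\big[\mathbb E(1-f_{12})\big]^2 .$$
The right hand side is of order $1/\beta$. Hence $G(f)\to1/3$, in agreement with [6]. On every such graph, the supremum of $G(f)$ over the temperature is exactly $1/3$.

### 5.3 Discrete couplings

Hypothesis (L) cannot be dropped. Take $m=0$ and four spins on a square, with independent couplings equal to $\pm1$ with equal probabilities. This model satisfies (H). Let $f=1$ if two configurations agree up to a global flip, and $f=0$ otherwise.

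With probability $1/2$ the square is unfrustrated and has one pair of ground states. Otherwise it has four pairs. As $\beta\to\infty$, one finds $a\to15/64$ and $b,c\to9/64$. Thus $G\to3/5$, and the variance of the block size tends to the positive value $3/64$.

## 6 Conclusion

For log-concave disorder with a transitive symmetry, the two sum rules (1) are the limiting cases of inequalities valid at every size and temperature. Parisi's statistics gives the largest possible share of the variance to the sample to sample fluctuations, eigenvalue by eigenvalue (13). The negative variance of the block size measures the distance from this extreme (21). For an invariant division into valleys, it bounds the corrections to all the overlap functions (23).

These results do not decide whether the site overlap of the zero field Edwards–Anderson model saturates the bound in the thermodynamic limit. They show that Guerra's parameter can only approach $1/3$ from below. They also show that the variances of the sample dependent overlap moments, if they reach their maximal values, already force ultrametricity. It would be interesting to know whether the term $\eta$ of Remark 2 vanishes in the large size limit for spin glasses in a uniform field.

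## Appendix A. The variance of the number of blocks

In [7] the number $r$ of blocks was also found to have a negative variance, equal to $-2m/(N\mu^3\beta^2J^2)$ at leading order. We show here that this variance is non-positive at every size. We consider a REM with $M$ independent energies having a common log-concave density, and $0<m<1$.

For $t\le0$, keep each configuration independently with probability $e^t$, and let $Z_t$ be the resulting partition function. For integer $m$, the ratio $\langle Z_t^m\rangle/\langle Z^m\rangle$ is the average of $e^{tr}$ over the $m$ replicas. For any $m>0$ it is a polynomial in $e^t$, and we define
$$\mathrm{Var}\,r=\frac{d^2}{dt^2}\log\langle Z_t^m\rangle\Big|_{t=0^-}.$$

Let $\tau_1,\dots,\tau_M$ be independent exponential variables of mean one, and let $Y_i=X_i-\log\tau_i$. Given the sample, $\min_i\tau_ie^{-X_i}$ is exponential with rate $Z$. Including the $\tau_i$ in the average, we obtain
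$$\Gamma(1-m)\langle Z^m\rangle=\big\langle\max_ie^{mY_i}\big\rangle .$$
The same holds for $Z_t$, with the maximum restricted to the configurations which are kept, and equal to zero if there are none.

The density of $Y_i$ is a convolution of log-concave densities, so it is log-concave. It is also positive everywhere. The function $y\mapsto-\log\Pr(Y_i>y)$ is therefore a convex increasing bijection from $\mathbb R$ to $(0,\infty)$. Its inverse $y(u)$ is concave, and $Y_i=y(u_i)$, where the $u_i$ are independent exponential variables of mean one.

Put $h(u)=e^{my(u)}$ for $u>0$, and $h(u)=0$ otherwise. This function is non-decreasing and log-concave. The variable $u_i+t$ is positive with probability $e^t$, and in that case it is again exponential with mean one. Hence
$$\Gamma(1-m)\langle Z_t^m\rangle=\big\langle h(t+\max_iu_i)\big\rangle=\int_0^\infty h(t+u)\,Me^{-u}(1-e^{-u})^{M-1}\,du .$$
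The integrand is jointly log-concave in $(t,u)$. By Prékopa's theorem, $\mathrm{Var}\,r\le0$. ∎
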